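# A SHORT PROOF OF THE CONDITIONAL GLIVENKO–CANTELLI THEOREM

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the almost sure convergence of kernel conditional empirical distribution functions, in plain and weighted sup-norms. It rests on one covering argument and one application of Markov's inequality. The two sup-norm theorems of Stute (1986) are false for some distributions. We identify these exactly and prove the theorems in all remaining cases. His strong law for the Nadaraya–Watson estimate is proved in full.

*Key words and phrases.* Conditional empirical distribution function, complete convergence, moving atoms, weighted sup-norm, kernel regression.

## 0. Introduction and main results.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. random vectors in $\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $Y=(Y^1,\dots,Y^{d_2})$. The law of $X$ is $\mu$, and "almost all $x$" refers to $\mu$. Fix a regular conditional distribution $m(\cdot|x)$ of $Y$ given $X=x$.

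Throughout, $a_n>0$ and $a_n\to0$. The naive kernel with bandwidth $a_n$ selects the observations whose $X_i$ falls in the window
$$B_n(x)=\prod_{j=1}^{d_1}\Big(x_j-\frac{a_n}2,\;x_j+\frac{a_n}2\Big].$$
The conditional empirical distribution is
$$m_n(A|x)=\frac{\sum_{i=1}^n1_A(Y_i)\,1_{B_n(x)}(X_i)}{\sum_{i=1}^n1_{B_n(x)}(X_i)},\qquad 0/0:=0 .$$
We write $m(y|x)$ for the mass of the orthant $\{z:z\le y\}$ and $m(f|x)$ for the integral of a function $f$, and likewise for $m_n$. Put
$$D_n(x)=\sup_{y\in\mathbb R^{d_2}}|m_n(y|x)-m(y|x)|.$$

Theorem 1 of Stute (1986) asserts that, for every law of $(X,Y)$, the condition
$$\sum_{n\ge1}\exp(-\rho na_n^{d_1})<\infty\quad\text{for all }\rho>0\tag{1}$$
implies $D_n(x)\to0$ with probability one for almost all $x$. The convergence is also said to be complete, that is, $\sum_n\mathbb P(D_n(x)>\varepsilon)<\infty$ for all $\varepsilon>0$. **In this generality the assertion is false.**

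**EXAMPLE.** Let $X$ be uniform on $(0,1)$ and $Y=X$, so that $m(y|x)=1_{\{y\ge x\}}$. Fix $x$. With probability one no $Y_i$ equals $x$. Then $m_n(y|x)$ is constant for $y$ near $x$, while $m(y|x)$ jumps from $0$ to $1$. Hence $D_n(x)\ge\frac12$ for every $n$. Rational $y$ suffice to see this, so no other version of the conditional probabilities helps.

The gap in the original proof is its last step, a Pólya-type argument for the bias. That argument needs convergence at the jumps of $m(\cdot|x)$, and these may move with $x$. To measure such jumps, define
$$J(x)=\sup\big\{m(\{z:z_j=s\}\,|\,x):\ 1\le j\le d_2,\ s\in\mathbb R,\ \mathbb P(Y^j=s)=0\big\}.$$
Thus $J(x)=0$ means that each atom of a marginal of $m(\cdot|x)$ is also an atom of the corresponding marginal of $Y$. This holds for almost all $x$ if, for instance, the conditional marginals are continuous, or $X$ is discrete, or $Y$ is discrete.

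The following theorem has exactly Stute's hypotheses. It shows that moving atoms are the only obstruction.

**THEOREM 1.** *Assume* (1). *Whatever the law of $(X,Y)$, for almost all $x$,*
$$\sum_{n\ge1}\mathbb P\big(D_n(x)>d_2J(x)+\varepsilon\big)<\infty\quad\text{for all }\varepsilon>0,\tag{2}$$
*and*
$$\inf_nD_n(x)\ge J(x)/2\quad\text{with probability one.}\tag{3}$$
*Hence $D_n(x)\to0$ completely, and so with probability one, if $J(x)=0$. If $J(x)>0$, convergence fails even in probability.*

For the weighted version, let $h$ be a positive Borel function on $\mathbb R^{d_2}$, nondecreasing in each coordinate, and put
$$D_n(h,x)=\sup_{y}\frac{|m_n(y|x)-m(y|x)|}{h(y)},\qquad c_n=\frac{\ln n}{na_n^{d_1}} .$$

**THEOREM 2.** *Let $r>1$, and assume that $\mathbb E\,h(Y)^{-r}<\infty$ and*
$$n^{1/r}c_n\to0.\tag{4}$$
*For almost all $x$ with $J(x)=0$, we have $D_n(h,x)\to0$ with probability one. If $J(x)>0$, then $\inf_nD_n(h,x)>0$ with probability one.*

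Stute's bandwidth conditions, $c_n\downarrow0$ and $\sum c_n^r<\infty$, give $nc_n^r\to0$ and therefore imply (4). In turn, (4) implies (1).

The original proofs use a copula transformation, the oscillation inequalities of Stute (1984), and a blocking argument based on a ratio inequality of Wellner (1978). The shortest earlier route to sup-norm convergence that we know applies the strong law for bounded responses of Devroye (1981) or Greblicki, Krzyżak and Pawlak (1984) to indicators, and then uses monotonicity; cf. Boente and Fraiman (1989). That strong law needs the differentiation theorem for general measures to control the bias, Devroye's lower bound on $\mu(B_n(x))$, and Bernstein's inequality for the centered numerator and denominator.

Here nothing is centered, and the bias and the denominator need no treatment. To show $m_n(f|x)<t$, it is enough to show that one sum is negative. The moment generating function of that sum is exactly $(1-\int_{B_n(x)}\varphi\,d\mu)^n$, with $\varphi$ independent of $n$. So all we need is a one-sided bound for this integral, which Lemma 4 proves directly. No differentiation theorem, covering theorem or concentration inequality is quoted.

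The individual devices are classical. The selection of cubes is that of Besicovitch's covering lemma, used as in differentiation theory [see Wheeden and Zygmund (1977), Chapter 10]. The statement of Lemma 4 also follows from that theory together with Lemma 2.2 of Devroye (1981). The exponential Markov bound is the method of Bernstein and Chernoff (1952). Reducing a deviation to the sign of a sum is familiar from $M$-estimation [Huber (1964)]. The finite grid is the usual Glivenko–Cantelli device, and the splitting of the weighted norm follows Wellner (1977) and Stute (1986). Schärer and Trutschnig (2026, Example 3.5) use the pair $Y=X$ to show a similar failure for checkerboard approximations of copulas. We know of no earlier statement of the criterion $J(x)=0$.

## 1. The strong law for the Nadaraya–Watson estimate.

Let $d_2=1$. The regression function and its Nadaraya–Watson estimate are
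$$m(x)=\int y\,m(dy|x),\qquad m_n(x)=\int y\,m_n(dy|x).$$
Moving atoms do no harm here.

**THEOREM 3.** *Let $r>1$, and assume $\mathbb E|Y|^r<\infty$ and* (4). *Then, for almost all $x$, $m_n(x)\to m(x)$ with probability one.*

This contains Theorem 3 of Stute (1986), which asks for a moment of order greater than $r$. Distribution-free results of this kind go back to Zhao and Fang (1985); see also Kozek, Leslie and Schuster (1998). We claim no novelty for the statement. Stute derives his strong law from the weighted theorem. We argue in the opposite direction, so the strong law is unaffected by the example above.

## 2. Lemmas and proofs.

Write $|B|$ for the Lebesgue measure of $B$.

**LEMMA 4.** *Let $\varphi$ be a $\mu$-integrable Borel function. For almost all $x$ with $\varphi(x)>0$,*
$$\liminf_{n\to\infty}\;a_n^{-d_1}\int_{B_n(x)}\varphi\,d\mu>0 .$$

**PROOF.** The set where $\varphi>0$ and the conclusion fails is Borel. By inner regularity it suffices to show that each compact subset $C$ of it is $\mu$-null. Let $U\supset C$ be bounded and open, and let $\varepsilon>0$. For each $x\in C$ choose a window $B(x)=B_{n(x)}(x)\subset U$ with
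$$\int_{B(x)}\varphi\,d\mu\le\varepsilon|B(x)|.\tag{5}$$

Select $x^1,x^2,\dots$ in turn, taking for $x^k$ a point of
$$C_k=C\setminus\bigcup_{i<k}\operatorname{int}B(x^i)$$
whose window is largest. A largest one exists because $a_n\to0$. Some $C_k$ is empty. Otherwise these nested compact sets would share a point $x$, all selected windows would be at least as large as $B(x)$, and their centers would form an infinite uniformly separated subset of $C$.

No point $z$ lies in more than $2^{d_1}$ selected windows. If it did, two of them, with centers $x^i,x^k$ and $i<k$, would have $z-x^i$ and $z-x^k$ positive in exactly the same coordinates. Let $a$ be the side of $B(x^i)$, which is at least that of $B(x^k)$. Corresponding coordinates of the two vectors then lie both in $(0,a/2]$ or both in $(-a/2,0]$. Hence $\|x^k-x^i\|_\infty<a/2$, contradicting $x^k\in C_k$.

Thus $N=\sum_k1_{B(x^k)}$ satisfies $1_C\le N\le2^{d_1}1_U$. Summing (5) gives
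$$\int_C\varphi\,d\mu-2^{d_1}\int_{U\setminus C}|\varphi|\,d\mu\;\le\;\int N\varphi\,d\mu\;\le\;\varepsilon\,2^{d_1}|U| .$$
Let $\varepsilon\downarrow0$ and then $U\downarrow C$ to obtain $\int_C\varphi\,d\mu\le0$. Since $\varphi>0$ on $C$, we get $\mu(C)=0$. □

**LEMMA 5.** *Assume* (1), *and let $f$ be bounded and Borel. For almost all $x$, $m_n(f|x)\to m(f|x)$ completely.*

**PROOF.** For rational $t$ and rational $\lambda>0$, put
$$\varphi_{t,\lambda}(u)=1-\int e^{\lambda(f(y)-t)}\,m(dy|u).$$
Fix $x$ outside the null sets that Lemma 4 gives for these countably many functions, and let $t>m(f|x)$ be rational. As $\lambda\downarrow0$, $\varphi_{t,\lambda}(x)/\lambda\to t-m(f|x)$, so we can choose $\lambda$ with $\varphi_{t,\lambda}(x)>0$. Put
$$S_n=\sum_{i=1}^n\big(f(Y_i)-t\big)1_{B_n(x)}(X_i).$$
By Markov's inequality, independence and Lemma 4, there is $\rho>0$ such that, for all large $n$,
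$$\mathbb P(S_n\ge0)\le\mathbb Ee^{\lambda S_n}=\Big(1-\int_{B_n(x)}\varphi_{t,\lambda}\,d\mu\Big)^n\le\exp(-\rho na_n^{d_1}).\tag{6}$$
If $S_n<0$, the window contains an observation and $m_n(f|x)<t$. So (1) gives $\sum_n\mathbb P(m_n(f|x)\ge t)<\infty$. The same argument for $-f$ finishes the proof. □

**PROOF OF THEOREM 1.** Let $T$ be the countable set consisting of the rationals and the atoms of $Y^1,\dots,Y^{d_2}$. A finite set $F\subset T$ partitions the line into the points of $F$ and finitely many open intervals, which we call gaps. Products of $d_2$ such pieces are called cells. Let $\mathcal A_F$ be the finite family of unions of cells. There are only countably many $F$, so we may fix $x$ such that Lemma 5 holds for the indicator of every set in every $\mathcal A_F$.

Write $J=J(x)$, let $\nu_1,\dots,\nu_{d_2}$ be the marginals of $m(\cdot|x)$, and let $\varepsilon>0$. We first find $F$ such that
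$$\nu_j(G)\le J+\varepsilon\quad\text{for every gap $G$ and every $j$.}\tag{7}$$
The set $F_0$ of points with mass at least $J+\varepsilon$ under some $\nu_j$ is finite. It lies in $T$ by the definition of $J$. Take an integer $R$ with $\nu_j([-R,R])>1-\varepsilon$ for all $j$. Every point has a neighborhood $V$ with $\nu_j(V\setminus F_0)<J+\varepsilon$ for all $j$. By compactness, for a large integer $k$ this inequality holds for every interval $V\subset[-R,R]$ of length at most $1/k$. Then $F=F_0\cup\{i/k:i\in\mathbb Z,\ |i|\le kR\}$ satisfies (7).

Given $y$, let $A^-$ be the union of the cells contained in $\{z\le y\}$, and $A^+$ the union of the cells meeting it. If $z\in A^+\setminus A^-$, then for some $j$ the coordinates $z_j$ and $y_j$ lie in the same gap. Hence $m(A^+\setminus A^-|x)\le d_2(J+\varepsilon)$. Since $A^-\subset\{z\le y\}\subset A^+$, it follows that
$$D_n(x)\le d_2(J+\varepsilon)+\max_{A\in\mathcal A_F}|m_n(A|x)-m(A|x)|.\tag{8}$$
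The maximum is over a fixed finite family, so it tends to zero completely. As $\varepsilon$ is arbitrary, (2) follows.

For (3), let $x$ be arbitrary and suppose $\mathbb P(Y^j=s)=0$. With probability one no $Y_i^j$ equals $s$. Take any $y$ with $y_j=s$ and approach it from below along the $j$th coordinate. The function $m_n(\cdot|x)$ has no jump there, while $m(\cdot|x)$ jumps by the mass of $\{z\le y:z_j=s\}$. Therefore, for all $n$,
$$m(\{z\le y:z_j=s\}\,|\,x)\le2\sup_{z\le y}|m_n(z|x)-m(z|x)|.\tag{9}$$
Letting the other coordinates of $y$ tend to infinity gives $\nu_j(\{s\})\le2D_n(x)$. Only countably many pairs $(j,s)$ have $\nu_j(\{s\})>0$, so (3) follows. □

**REMARK.** Two other conclusions of Stute (1986) hold under (1), for almost all $x$, whatever the value of $J(x)$. Neither is needed below.

First, $m_n(\cdot|x)\to m(\cdot|x)$ weakly with probability one. This is Lemma 5 applied to $f=1$ and to the orthants with rational corners.

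Second, let $\overline m_n(\cdot|x)$ be the law of $Y$ given $X\in B_n(x)$. Then $\sup_y|m_n(y|x)-\overline m_n(y|x)|\to0$ completely. To see this, take a Borel set $A$ and $0<\varepsilon\le1$, and put $W=\pm(1_A(Y)-\overline m_n(A|x))-\varepsilon$. Since $|W|\le2$ and $e^v\le1+v+v^2$ for $|v|\le1$,
$$\mathbb E\big(e^{\varepsilon W/8}\,\big|\,X\in B_n(x)\big)\le1-\varepsilon^2/16 .$$
As in (6), we obtain
$$\mathbb P\big(|m_n(A|x)-\overline m_n(A|x)|\ge\varepsilon\big)\le2\exp\big(-n\mu(B_n(x))\varepsilon^2/16\big).$$
This bound does not depend on $A$, and it is summable by (1) and Lemma 4 with $\varphi=1$. Now let $F$ consist of the $i/k$-quantiles, $0<i<k$, of the marginals of $\overline m_n(\cdot|x)$. Each gap has marginal masses at most $1/k$, so (8) holds with $\overline m_n$ in place of $m$ on both sides and $1/k$ in place of $J+\varepsilon$. The size of $\mathcal A_F$ is bounded in $n$, and $k$ is arbitrary, so the claim follows.

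We prove Theorem 3 next, since Theorem 2 uses it.

**PROOF OF THEOREM 3.** By linearity we may assume $Y\ge0$. Lemma 5, applied to the truncations $\min(Y,k)$ for $k\in\mathbb N$, shows that for almost all $x$, $\liminf m_n(x)\ge m(x)$ with probability one.

For the upper bound we repeat (6) with a truncation. For rational $t>0$ and rational $\delta\in(0,1]$, put
$$\psi_{t,\delta}(u)=t-m(u)-\delta\int|y-t|\,m(dy|u).$$
These functions are $\mu$-integrable. Fix $x$ at which they are all finite and which lies outside their null sets from Lemma 4. Given a rational $t>m(x)$, choose $\delta$ with $\psi_{t,\delta}(x)>0$.

For $n\ge t^r$, put
$$V_{ni}=\min(Y_i-t,\,n^{1/r}),\qquad S_n=\sum_{i=1}^nV_{ni}1_{B_n(x)}(X_i),\qquad\lambda=\delta n^{-1/r}.$$
Then $|\lambda V_{ni}|\le\delta\le1$. Since $e^v\le1+v+v^2$ for $|v|\le1$, and $v\mapsto v+\delta|v|$ is nondecreasing,
$$e^{\lambda V_{ni}}\le1+\lambda\big(V_{ni}+\delta|V_{ni}|\big)\le1+\lambda\big(Y_i-t+\delta|Y_i-t|\big).$$
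By Lemma 4 there is thus $\rho>0$ such that, for all large $n$,
$$\mathbb P(S_n\ge0)\le\mathbb Ee^{\lambda S_n}\le\Big(1-\lambda\int_{B_n(x)}\psi_{t,\delta}\,d\mu\Big)^n\le\exp\big(-\rho n^{1-1/r}a_n^{d_1}\big).$$
By (4), the last term is eventually at most $n^{-2}$. So, with probability one, $S_n<0$ for all large $n$.

Also $\sum_n\mathbb P(Y_n>n^{1/r})\le\mathbb EY^r<\infty$. With probability one, therefore, $Y_n\le n^{1/r}$ eventually, and hence $\max_{i\le n}Y_i\le n^{1/r}$ eventually. For such $n$ the truncation has no effect, and $S_n<0$ gives $m_n(x)<t$. Let $t\downarrow m(x)$ through the rationals. □

**PROOF OF THEOREM 2.** Put $g=1/h$ and $g_M=g1_{\{g>M\}}$ for $M\in\mathbb N$. If $g(y)>M$, monotonicity gives $g(y)1_{\{z\le y\}}\le g_M(z)$ for all $z$. Treating the cases $g(y)\le M$ and $g(y)>M$ separately, we get
$$D_n(h,x)\le MD_n(x)+m_n(g_M|x)+m(g_M|x).$$
Apply Theorem 1 to the first term, and Theorem 3, with response $g_M(Y)$, to the second. For almost all $x$ with $J(x)=0$, with probability one,
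$$\limsup_{n\to\infty}D_n(h,x)\le2m(g_M|x)\quad\text{for all }M.$$
The right side tends to zero as $M\to\infty$, because $m(g|x)<\infty$ for almost all $x$.

If $J(x)>0$, choose $j$, $s$ and $y$ for which the left side of (9) is positive. The right side of (9) is at most $2h(y)D_n(h,x)$. Hence $\inf_nD_n(h,x)>0$ with probability one. □

## REFERENCES

The attributions to the two papers marked † are from memory and have not been checked against the originals. No proof above depends on a cited result.

†BOENTE, G. and FRAIMAN, R. (1989). Robust nonparametric regression estimation. *J. Multivariate Anal.* **29** 180–198.

CHERNOFF, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** 493–507.

DEVROYE, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.* **9** 1310–1319.

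GREBLICKI, W., KRZYŻAK, A. and PAWLAK, M. (1984). Distribution-free pointwise consistency of kernel regression estimate. *Ann. Statist.* **12** 1570–1575.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

KOZEK, A. S., LESLIE, J. R. and SCHUSTER, E. F. (1998). On a universal strong law of large numbers for conditional expectations. *Bernoulli* **4** 143–165.

SCHÄRER, K. and TRUTSCHNIG, W. (2026). Estimating conditional distributions via Sklar's theorem and empirical checkerboard approximations, with consequences to nonparametric regression. arXiv:2602.01144.

STUTE, W. (1984). The oscillation behavior of empirical processes: the multivariate case. *Ann. Probab.* **12** 361–379.

STUTE, W. (1986). On almost sure convergence of conditional empirical distribution functions. *Ann. Probab.* **14** 891–901.

WELLNER, J. A. (1977). A Glivenko–Cantelli theorem and strong laws of large numbers for functions of order statistics. *Ann. Statist.* **5** 473–480.

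WELLNER, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. verw. Gebiete* **45** 73–88.

WHEEDEN, R. L. and ZYGMUND, A. (1977). *Measure and Integral.* Marcel Dekker, New York.

†ZHAO, L. C. and FANG, Z. B. (1985). Strong convergence of kernel estimates of nonparametric regression functions. *Chinese Ann. Math. Ser. B* **6** 147–155.
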